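\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Ex}{Ex}
\newcommand{\Hyp}{\mathrm{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Bx}{\mathcal{B}}

\title{\textbf{\Large The Number of Stopping Intervals in Bayesian Sequential\\ Joint Detection and Estimation of a Gaussian Mean}}
\author{Claude}
\date{Autonomous unpublished manuscript}

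\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
An optimal sequential test between one-sided hypotheses on a Gaussian mean has two thresholds at each time. When a parameter must be estimated as well, the stopping region can break into more pieces. We determine, up to logarithmic factors, how many pieces are needed in the worst case. The observations are Gaussian with unit variance, the horizon is $N$, the mean lies in $[-L,L]$ with $1\le L\le N$, and the cost coefficients are polynomially bounded in $N$. For every prior and every $M$, some stopping rule with at most $M$ intervals in total exceeds the optimal cost by at most $1+LN^{3/2}/M$ times a power of $\log N$. Conversely, for large $N$ we construct one-sided priors and costs, depending on $N$ and $L$, for which every such rule exceeds it by at least $c\min\{N,LN^{3/2}/M\}/\log^5N-2$. We also show that every rule with a single continuation interval can have cost of order $N$ where the optimum is $O(\log N)$. A single moving stopping interval, in contrast, always comes within $(LN)^{2/3}$ of the optimum, up to logarithmic factors. The lower bounds carry over to the expected run-length under error constraints.

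\medskip
\noindent\textbf{Subject Classifications:} 62L10; 62L12; 62L15; 60G40.\par}

\section{Introduction}

Joint detection and estimation is the task of choosing a hypothesis and estimating a parameter of the chosen model. It goes back to \citet{ME68}, and sequential versions were studied by \citet{YLW16} among others. \citet{RFZ18} minimize the expected run-length subject to bounds on the two error probabilities and on the two mean square errors. They reduce this problem to optimal stopping and obtain the stopping region from a linear program on a grid. An extension to several hypotheses is given in \citet{RFZ20}, and \citet{RZ26} survey the field.

For detection alone, the shape of the solution is classical. With one-sided hypotheses in a one-parameter exponential family, it is optimal to continue while the sufficient statistic stays between two time-dependent thresholds \citep{So53,BCS79,EW22}. A test with horizon $N$ is therefore described by $2N$ numbers, whatever the priors are.

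This structure is lost in the joint problem. In their shift-in-variance example, \citet{RFZ18} find a stopping region with three parts, separated by two corridors. They also report that their grids have to be very fine, and they suggest non-regular grids or basis functions as a remedy. This raises the question of how complicated the stopping region can be, and how much of its detail matters.

To our knowledge, no quantitative answer is available. \citet{RFZ21} avoid the grid by an explicit rule, but their guarantee is a first-order limit for a fixed model. \citet{EKV22} study the stopping region for pure estimation of the drift of a Wiener process and solve the case of a two-point prior, which is a building block of our main example. The loss from stopping only at equally spaced times is studied by \citet{DW05}. Recent bounds for streaming estimation \citep{WWD26} concern the memory needed for the statistic itself, which is not restricted here.

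We answer the question for the shift-in-mean model. The \emph{size} of a stopping rule is the number of its stopping intervals, summed over time. Let the mean lie in $[-L,L]$ with $1\le L\le N$, and let the costs be polynomial in $N$. Up to powers of $\log N$, the worst-case loss against the optimal rule, plus one sample, is then as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Restriction on the rule & Worst-case loss & Theorems\\
\hline
size at most $M$ & $\min\{N,\,1+LN^{3/2}/M\}$ & \ref{th:upper}, \ref{th:lower}\\
one continuation interval at each time & $N$ & \ref{th:corridor}\\
one stopping interval at each time ($L=1$) & between $N^{1/2}$ and $N^{2/3}$ & \ref{th:sweep}, \ref{th:lower}\\
\hline
\end{tabular}
\end{center}
The first line is the main result. For a loss of a few samples, the $2N$ thresholds of a test have to be replaced by about $LN^{3/2}$ in the worst case. The upper bounds require no smoothness of the priors.

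Two steps of the proof adapt ideas from the obstacle problem: quadratic growth near the contact set \citep{Ca98}, and the bounded variation estimate of \citet{BK74}. Stopping at a bounded random rate is also a standard device \citep{Kr80}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:reduction} expresses the loss of a rule through two regret functions. Their properties are derived in Section~\ref{sec:properties}. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds. Consequences for grids and for the constrained problem are discussed in Section~\ref{sec:discussion}. The longer proofs are in the appendices.

\section{Problem Statement}\label{sec:problem}

\subsection{Assumptions and Notation}

We work under the following assumptions.
\begin{enumerate}
\item Given the hypothesis $\Hyp\in\{\Hyp_0,\Hyp_1\}$ and the parameter $\Theta$, the observations $X_1,X_2,\dots$ are independent with law $\mathcal N(\Theta,1)$.
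\item The prior of $(\Hyp,\Theta)$ is arbitrary, except that $|\Theta|\le L$ for some $L\ge1$.
\item At most $N$ samples are taken. A number $Q\ge3$ bounds $N$, $L$ and the cost coefficients $C_0,\dots,C_3\ge0$.
\end{enumerate}
The prior is \emph{one-sided} if $\Theta<0$ under $\Hyp_0$ and $\Theta>0$ under $\Hyp_1$. The sum $S_n=X_1+\dots+X_n$ is sufficient. The posterior at $(n,s)$ is the prior reweighted by $\exp(\theta s-n\theta^2/2)$. We write
\[
P_nf(s)=\E[f(S_{n+1})\mid S_n=s].
\]
The pointwise total variation of a function on $\R$ is denoted by $\TV$. The constants in $O(\cdot)$ are absolute, and so is $c>0$, whose value may change from line to line.

\subsection{Formal Problem Definition}

A policy consists of a stopping time $\tau\le N$, a decision $\delta$ and estimates $\hat\theta_0,\hat\theta_1$. For $i=0,1$, its errors are
\[
e_i=P(\Hyp_i,\ \delta=1-i),\qquad
e_{2+i}=\E\bigl[\mathbf 1_{\{\Hyp_i,\ \delta=i\}}(\hat\theta_i-\Theta)^2\bigr].
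\]
These are the measures of \citet{RFZ18}, multiplied by the prior probabilities of the hypotheses. Their objective is
\[
J=\E[\tau]+\sum_{k=0}^3C_ke_k .
\]
For any stopping time, it is best to use the posterior means and to choose the index $i$ that minimizes
\[
D_{i,n}(s)=C_{1-i}P(\Hyp_{1-i}\mid S_n=s)+C_{2+i}P(\Hyp_i\mid S_n=s)\Var[\Theta\mid S_n=s,\Hyp_i].
\]
Then $J=\E[\tau+g_\tau(S_\tau)]$ with $g_n=\min\{D_{0,n},D_{1,n}\}$. The minimum of $J$ over all policies, including randomized ones, is $J^\star=\rho_0(0)$, where
\begin{equation}\label{eq:bellman}
\rho_N=g_N,\qquad \rho_n=\min\{g_n,\ 1+P_n\rho_{n+1}\}\quad(n<N);
\end{equation}
see \citet[Section~3]{RFZ18}. The decision and the estimates are explicit. Only the stopping rule has to be precomputed and stored.

A \emph{rule} is a sequence $A=(A_n)_{0\le n<N}$ of Borel subsets of $\R$. It stops at the first $n$ with $S_n\in A_n$, and at $N$ if there is none. Its \emph{size} is the total number of connected components of the sets $A_n$. Its \emph{excess} is
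\[
\Ex(A)=\E[\tau+g_\tau(S_\tau)]-J^\star .
\]
Since one sample costs one unit, the excess is measured in samples.

\begin{problem}\label{prb}
Determine the smallest excess among rules of size at most $M$, in the worst case over the priors and the costs.
\end{problem}

\section{Reduction to Two Regret Functions}\label{sec:reduction}

Define the regret of stopping, $u_n$, and the regret of continuing, $R_n$, by
\[
u_{i,n}=D_{i,n}-\rho_n,\qquad u_n=\min\{u_{0,n},u_{1,n}\},\qquad R_n=1+P_n\rho_{n+1}-\rho_n .
\]
The expected gain from one more sample under the fixed decision $i$ is
\[
\gamma_{i,n}=D_{i,n}-P_nD_{i,n+1}.
\]
It is non-negative by the law of total variance. All these functions are bounded by $Q^{O(1)}$.

\begin{lemma}\label{lem:regret}
For $n<N$ we have $u_n\ge0$, $0\le R_n\le1$, $u_nR_n=0$ and
\begin{equation}\label{eq:rec}
u_{i,n}-R_n=P_nu_{i,n+1}-(1-\gamma_{i,n}).
\end{equation}
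Moreover, $u_N=0$, and every rule satisfies
\begin{equation}\label{eq:excess}
\Ex(A)=\E\Bigl[u_\tau(S_\tau)+\sum_{n<\tau}R_n(S_n)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Non-negativity, $u_nR_n=0$ and $u_N=0$ restate \eqref{eq:bellman}. If $R_n(s)>0$, then for some $i$ we have $\rho_n=D_{i,n}\ge P_nD_{i,n+1}\ge P_n\rho_{n+1}$ at $s$. Hence $R_n\le1$. Both sides of \eqref{eq:rec} equal $D_{i,n}-1-P_n\rho_{n+1}$. Finally, $n+\rho_n(S_n)-\sum_{k<n}R_k(S_k)$ is a martingale, and optional stopping gives \eqref{eq:excess}.
\end{proof}

In particular, the rule that never stops before $N$ has excess at most $N$.

\section{Properties of the Regret Functions}\label{sec:properties}

The aim of this section is to dominate $R_n$ by functions of small total variation. Put $\Lambda=\lceil\log Q\rceil^2$. In the proofs of the upper bounds we may assume that $Q$ exceeds a large absolute constant, since otherwise the bound $N\le Q$ on the excess suffices. A quantity is \emph{negligible} if it is at most $Q^{O(1)}e^{-c\Lambda}$ in absolute value.

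A point $(n,s)$ with $n\ge1$ is \emph{typical} if the marginal density of $S_n$ at $s$ is at least $Q^{-6}$. Outside an event of negligible probability, $|S_n|\le2Q^2$ for all $n\le N$. Therefore
\begin{equation}\label{eq:typical}
P\bigl((n,S_n)\text{ is not typical for some }1\le n\le N\bigr)\le 1/Q .
\end{equation}
A typical point with $n\ge\Lambda$ satisfies $|s/n|\le2L$.

Fix a typical point $(m,s_0)$ with $m\ge\Lambda^{20}$, and put $\theta_0=s_0/m$. The \emph{chart} at this point gives the coordinates $(t,y)$ to $(m+t,\ s_0+\theta_0t+y)$. Let $\nu$ be the posterior law at $(m,s_0)$ of $\Hyp$ and $\lambda=\Theta-\theta_0$. Set
\[
\chi_\lambda(t,y)=e^{\lambda y-\lambda^2t/2},\qquad q_t(y)=\int\chi_\lambda(t,y)\,\dd\nu .
\]
The posterior at $(t,y)$ is $\chi_\lambda\nu/q_t(y)$. If $G$ denotes convolution with the standard normal density, then
\begin{equation}\label{eq:doob}
q_t\,P_{m+t}f=G(q_{t+1}f).
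\end{equation}
Finally, let $\ell=\sqrt m/\Lambda$ and $\Bx(r)=\{|t|\le r^2,\ |y|\le r\}$. Time indices are dropped when they are clear.

\begin{lemma}\label{lem:chart}
The following statements hold on $\Bx(\ell)$.
\begin{enumerate}
\item[(a)] $1/3\le q\le3$.
\item[(b)] The functions $q(D_0-D_1)$ and $q(1-\gamma_i)$ differ negligibly from polynomials in $(t,y)$ of degree $O(\Lambda)$.
\item[(c)] If $\gamma_i\le2$ at one point of $\Bx(\ell)$, then $\gamma_i=O(1)$ on $\Bx(\ell)$.
\item[(d)] From any starting point and for $1\le k\le m$, the probability that $y$ moves by more than $2\sqrt{\Lambda k}$ within $k$ steps is negligible.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:chart}. The next lemma says that stopping near the optimal stopping region is cheap.

\begin{lemma}\label{lem:growth}
Let $r\le\ell/\Lambda^2$ be a positive integer. Let $z\in\Bx(\ell/2)$ lie at least $\Lambda r^2$ steps before the horizon, and suppose that $u_i(z)\le1$. Then $\gamma_i=O(1)$ on $\Bx(\ell)$, and $u_i=O(\Lambda r^2)$ on $z+\Bx(r)$.
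\end{lemma}

\begin{proof}
Since $0\le R_n\le1$, \eqref{eq:rec} gives
\begin{equation}\label{eq:two}
u_{i,n}\le P_nu_{i,n+1}+\gamma_{i,n}\le u_{i,n}+1 .
\end{equation}
Thus $\gamma_i(z)\le2$, and the first claim follows from Lemma~\ref{lem:chart}(c).

Write $z=(t_0,y_0)$ and $k=\Lambda r^2$, and let $U$ be the value of $u_i$ at time $t_0+k$ along the path. The right inequality in \eqref{eq:two} gives $\E_z[U]\le k+1$. Now start from $z'=(t',y')\in z+\Bx(r)$. By Lemma~\ref{lem:chart}(d), the path stays in $|y-y_0|\le4\Lambda r$, and hence in $\Bx(\ell)$, until time $t_0+k$, except with negligible probability. The left inequality in \eqref{eq:two} then gives $u_i(z')\le\E_{z'}[U]+O(k)$.

Let $k'=t_0+k-t'$, so that $|k'-k|\le r^2$. By \eqref{eq:doob}, the densities of the position at time $t_0+k$, starting from $z'$ and from $z$, have the ratio
\[
\frac{q(z)}{q(z')}\sqrt{\frac{k}{k'}}\,\exp\Bigl(\frac{(y-y_0)^2}{2k}-\frac{(y-y')^2}{2k'}\Bigr).
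\]
For $|y-y_0|\le4\Lambda r$, the exponent is $O(\Lambda^2r^4/k^2+\Lambda r^2/k)=O(1)$. Hence $\E_{z'}[U]=O(k)$.
\end{proof}

The main estimate concerns an abstract stopping recursion. It is a discrete-time relative of the result of \citet{BK74}.

\begin{lemma}\label{lem:bv}
Let $f_0,\dots,f_{2T-1}$ vanish outside a bounded interval $I$ and satisfy $\TV(f_t)\le B$. Let $v_{2T}\ge0$ be bounded and integrable, and define
\[
v_t=(Gv_{t+1}-f_t)^+,\qquad w_t=(Gv_{t+1}-f_t)^-,\qquad 0\le t<2T .
\]
Then
\[
\sum_{t<T}\TV(w_t)\le\frac{\|v_{2T}\|_1}{\sqrt T}+B\bigl(T+|I|\sqrt T\bigr).
\]
\end{lemma}

\begin{proof}
Every function satisfies $\TV(f^+)+\TV(f^-)=\TV(f)$, and $G$ does not increase the variation. Hence
\[
\TV(w_t)+\TV(Gv_t)\le\TV(Gv_{t+1})+B .
\]
Summing over $t<T$ bounds the required sum by $\TV(Gv_T)+BT$.

Next, $v_t=Gv_{t+1}+w_t-f_t$ and $0\le w_t\le f_t^+$. Thus $\|w_t-f_t\|_1\le\|f_t\|_1\le B|I|/2$, and
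\[
Gv_T=G^{T+1}v_{2T}+\sum_{j=1}^TG^j(w_{T+j-1}-f_{T+j-1}).
\]
The claim follows from $\TV(G^jf)\le\|f\|_1/\sqrt j$ and $\sum_{j\le T}j^{-1/2}\le2\sqrt T$.
\end{proof}

Lemma~\ref{lem:bv} applies on boxes in which the best decision does not change. By Lemma~\ref{lem:chart}(b), the relevant changes occur along an algebraic curve of low degree, and we use smaller boxes near this curve. The result is the following theorem, proved in Appendix~\ref{app:majorant}.

\begin{theorem}\label{th:majorant}
There are functions $h_0,\dots,h_{N-1}\ge0$, each with bounded support and finitely many monotone pieces, such that
\begin{enumerate}
\item[(i)] $R_n\le h_n+1/N$ at all typical points with $\Lambda^{20}\le n\le N-\Lambda^3$;
\item[(ii)] $u_n=O(\Lambda)$ wherever $h_n>0$;
\item[(iii)] $\sum_{n<N}\TV(h_n)\le\Lambda^{O(1)}LN^{3/2}$.
\end{enumerate}
\end{theorem}

\section{Stopping Rules with Few Intervals}\label{sec:upper}

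We now stop with a probability proportional to $h_n$. Taking a random level set of $h_n$ does this with few intervals.

\begin{theorem}\label{th:upper}
There is an absolute constant $a$ such that, under Assumptions 1--3 and for every $M\ge1$, some non-randomized rule $A$ of size at most $M$ satisfies
\[
\Ex(A)\le a(\log Q)^a\Bigl(1+\frac{LN^{3/2}}{M}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $d>0$. Let $\xi_n$ be independent uniform variables on $(0,1)$, independent of the data, and put $A_n=\{h_n>d\,\xi_n\}$. The integral over $v>0$ of the number of components of $\{h_n>v\}$ equals $\TV(h_n)/2$. The expected size is therefore at most $\sum_n\TV(h_n)/(2d)$. By (iii), a choice $d=\Lambda^{O(1)}LN^{3/2}/M$ makes this at most $M/3$.

Given the data and $\tau\ge n$, the rule stops at $n<N$ with probability $\min\{1,h_n(S_n)/d\}$. Hence
\[
\E[h_n(S_n);\,\tau>n]=\E\bigl[h_n(S_n)(1-h_n(S_n)/d)^+;\,\tau\ge n\bigr]\le d\,P(\tau=n).
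\]
These terms sum to at most $d$. By \eqref{eq:excess}, \eqref{eq:typical}, (i), (ii) and $R_n\le1$, the expected excess is at most $d+O(\Lambda^{20})$. By Markov's inequality, there is a realization of $(\xi_n)$ for which neither the size nor the excess exceeds three times its expectation.
\end{proof}

The size counts intervals over all times. If only one interval is allowed at each time, it can be swept across the state space.

\begin{theorem}\label{th:sweep}
There is an absolute constant $a$ such that, under Assumptions 1--3, some rule in which every $A_n$ is an interval or empty satisfies
\[
\Ex(A)\le a(\log Q)^a(LN)^{2/3}.
\]
\end{theorem}

\begin{proof}
Let $r=\lceil(LN)^{1/3}\rceil$. We may assume that $\Lambda^{20}r^2<N$. Let $z_n$ run periodically, in increasing order, through $r^2+1$ equally spaced points from $-2L$ to $2L$. Their spacing is at most $4r/N$. Put $W_n=\{s:|s-nz_n|\le\Lambda r\}$. Take $A_n=W_n$ if $u_n\le\Lambda^4r^2$ on $W_n$, and $A_n=\emptyset$ otherwise. Then $u_\tau(S_\tau)\le\Lambda^4r^2$.

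Let $\sigma$ be the first $n\ge\Lambda^{20}r^2$ with $u_n(S_n)=0$. We have $R_n(S_n)=0$ for $\Lambda^{20}r^2\le n<\sigma$. By \eqref{eq:excess}, it suffices to show that $\tau\le\sigma+\Lambda^4r^2$ with probability $1-O(1/N)$.

With that probability, all points of the path are typical and
\[
|S_{n'}-S_n-(n'-n)\Theta|\le\sqrt{\Lambda(n'-n)},\qquad 0\le n<n'\le N .
\]
Assume this, and assume $\sigma\le N-\Lambda^4r^2$, as otherwise there is nothing to show. For $n\ge\sigma$, the sample mean $S_n/n$ lies in $[-2L,2L]$, and its $n$th increment is at most $2\sqrt\Lambda/n$ in absolute value. During a complete sweep, $S_n/n-z_n$ passes from a non-negative to a non-positive value in steps of at most $(2\sqrt\Lambda+4r)/n\le\Lambda r/n$. Hence $S_n\in W_n$ for some $n\in[\sigma,\sigma+2r^2]$.

In the chart at $(\sigma,S_\sigma)$, the point $(n,S_n)$ has $|y|\le2\sqrt{2\Lambda}\,r$. So $\{n\}\times W_n$ lies in $\Bx(3\Lambda r)$. Lemma~\ref{lem:growth} gives $u_n=O(\Lambda^3r^2)$ on $W_n$. Thus $A_n=W_n$ and $\tau\le n$.
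\end{proof}

\begin{remark}
For a prior with unbounded support and finite second moment, design the policy for the prior conditioned on $|\Theta|\le L$. On the event $|\Theta|>L$, its total cost is at most $N+Q+4Q\Theta^2$. Both bounds therefore hold with the additional term $6Q\E[\Theta^2;|\Theta|>L]$. For the Gamma priors in the shift-in-mean example of \citet{RFZ18}, this term is at most one when $L$ is a suitable multiple of $\log Q$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We give two examples. In both, the hypotheses are equally likely, and the prior under $\Hyp_0$ is the mirror image of the prior under $\Hyp_1$. Both priors are one-sided, so two thresholds would be optimal if $C_2=C_3=0$.

\subsection{Many Close Pairs}

The first prior consists of about $L\sqrt N$ pairs of atoms, up to logarithmic factors. It is easy to find out which pair contains $\Theta$. Telling its two atoms apart is a sequential problem of its own, and each pair needs its own thresholds at many different times.

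\begin{theorem}\label{th:lower}
For all sufficiently large $N$ and all $1\le L\le N$, there are a one-sided prior on $[-L,L]$ and costs $C_0=\dots=C_3\le N^2$ such that, for every $M\ge1$, every rule of size at most $M$ satisfies
\[
\Ex(A)\ge\frac{c}{\log^5N}\,\min\Bigl\{N,\ \frac{LN^{3/2}}{M}\Bigr\}-2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Theorem~\ref{th:upper} and the bound $N$ from Section~\ref{sec:reduction}, this solves Problem~\ref{prb} up to logarithmic factors and an additive power of $\log N$, whenever $L\le N$ and $N^2\le Q\le N^{O(1)}$. Applying the theorem to an optimal rule, and then with $M=KN$, gives the following.

\begin{corollary}\label{cor:components}
In the example of Theorem~\ref{th:lower}, every optimal rule has at least $cL\sqrt N/\log^5N$ components at some time. A rule with at most $K$ components at each time has excess at least $c\min\{N,L\sqrt N/K\}/\log^5N-2$.
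\end{corollary}

\subsection{Two Rare Pairs}

A rule is a \emph{corridor rule} if the complement of every $A_n$ is an interval, possibly empty or unbounded. This is the form of an optimal test. The second example places easy parameter values between rare difficult ones.

\begin{theorem}\label{th:corridor}
For all sufficiently large $N$, there is a one-sided prior on $[-1,1]$ such that, with $C_0=\dots=C_3=N^5$, the optimal cost is $J^\star=O(\log N)$ and every corridor rule has $J\ge cN$.
\end{theorem}

\begin{proof}
Let $\mu^2=10\log N/N$. Under $\Hyp_1$, let $\Theta=1/4$ with probability $1-1/N$, and let $\Theta=3/4\pm\mu$ with probability $1/(2N)$ each.

Take $\lceil250\log N\rceil$ samples and select the nearest of the centers $\pm1/4$, $\pm3/4$. The selection is wrong with probability at most $2N^{-5}$. At an inner center, stop and report it. At an outer center, continue to time $N$ and report the nearer of its two atoms. This second choice errs with probability at most $e^{-\mu^2N/2}=N^{-5}$. With the decision given by the sign of the report, the total cost is $O(\log N)$.

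Now take a corridor rule. Suppose first that it continues on all of $|s|\le3n/4$ for every $n\le N/10$. Under $\Theta=\pm1/4$, the path stays in this cone forever with a positive probability that does not depend on $N$. Hence $\E[\tau]\ge cN$.

Otherwise the rule stops at time $0$, or for some $1\le n\le N/10$ the set $A_n$ contains $[3n/4,\infty)$ or $(-\infty,-3n/4]$. By symmetry, we may assume that there is such an $n$ with $\tau\le n$ on $\{Z\ge0\}$, where $Z=\mu(S_n-3n/4)$.

Condition on $\Theta\in\{3/4\pm\mu\}$. The posterior variance at time $n$ is then $\mu^2\sech^2Z$. On $\{\tau\le n\}$, the conditional loss is therefore at least $N^5\mu^2\sech^2Z$, whichever decision was made. The law of $Z$ has density $e^{-\mu^2n/2}\cosh z$ with respect to $\mathcal N(0,\mu^2n)$, and $\mu^2n\le\log N$. Consequently,
\[
J\ge\frac{N^5\mu^2}{2N}\E[\sech^2Z;\,Z\ge0]\ge\frac{cN^3}{\sqrt{N\log N}}\ge N. \qedhere
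\]
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{th:lower} limits what can be gained by the representations proposed in \citet{RFZ18}. Suppose that the costs of stopping and continuing are evaluated by nearest-neighbor or linear interpolation on $K$ grid points. Then each $A_n$ has $O(K)$ components, even if the grid is non-regular and changes with time. The same holds if the difference of the two costs is represented by a polynomial of degree $K$. By Corollary~\ref{cor:components}, an excess of at most $d$ samples, with $1\le d\le cN/\log^5N$, can require
\[
K\ge\frac{cL\sqrt N}{d\log^5N}.
\]
Conversely, once $d$ exceeds a power of $\log N$ and the costs are polynomial, Theorem~\ref{th:upper} attains this number of thresholds on average over time, up to logarithmic factors. That theorem concerns the representation of a rule. Its construction starts from the exact cost functions and does not give a faster design algorithm.

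The results also apply to the constrained problem of \citet{RFZ18}. Let $V(\kappa)$ be the infimum of $\E[\tau]$ over policies with $e_k\le\kappa_k$ for $k=0,\dots,3$.

\begin{corollary}
\begin{enumerate}
\item[(a)] In either example of Section~\ref{sec:lower}, let $\kappa$ be the errors of a policy that minimizes $J$. Every policy that uses a rule $A$ and meets these constraints has $\E[\tau]\ge V(\kappa)+\Ex(A)$.
\item[(b)] Under Assumptions 1--3, let $\kappa$ be feasible, and let $B$ be the smaller of $N$ and the bound in Theorem~\ref{th:upper}. A random choice among at most six policies with rules of size at most $M$ achieves $\E[\tau]\le V(\kappa)+B+1$ and $e_k\le\kappa_k+3N/Q$ for all $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Here $V(\kappa)=J^\star-\sum_kC_k\kappa_k$, and every feasible policy has $\E[\tau]\ge J-\sum_kC_k\kappa_k$.

(b) Let $\mathcal K\subset\R^5$ be the convex hull of the vectors $(\E[\tau],e_0,\dots,e_3)$ of all policies with size at most $M$ and estimates in $[-L,L]$. This set is bounded. For each $C\in[0,Q]^4$, the infimum over $\mathcal K$ of $\E[\tau]+\sum_kC_k(e_k-\kappa_k)$ is at most $V(\kappa)+B$. By the minimax theorem, some point of $\mathcal K$ satisfies
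\[
\E[\tau]+Q\sum_k(e_k-\kappa_k)^+\le V(\kappa)+B+1\le3N .
\]
By Carath\'eodory's theorem, it is a mixture of at most six policies.
\end{proof}

Since $Q$ enters the bounds only through its logarithm, the violation in (b) can be made smaller than any fixed negative power of $N$.

The lower bounds are worst-case statements. Their priors are discrete and depend on $N$, and a fixed smooth prior may need far fewer intervals. The upper bounds are proved for the Gaussian mean only and do not cover the shift-in-variance model.

\section{Conclusions}

For joint detection and estimation of a Gaussian mean in $[-L,L]$ with $L\le N$ and polynomial costs, a stopping rule with $M$ intervals loses $\min\{N,1+LN^{3/2}/M\}$ samples in the worst case, up to logarithmic factors and one sample. A single corridor can lose a constant fraction of the horizon. For fixed $L$, a single moving stopping interval always reduces the loss to $o(N)$. We have not determined the exact exponent of this last loss, which lies between $1/2$ and $2/3$.

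\appendix

\section{Proof of Lemma \ref{lem:chart}}\label{app:chart}

Put $b=\sqrt{\Lambda/m}\le1$. Since $(m,s_0)$ is typical, the density of $\nu$ with respect to the prior is at most $Q^6e^{-m\lambda^2/2}$. For $(t,y)\in\Bx(2\ell)$ and $|\lambda|>b$, we have $\chi_\lambda(t,y)\le e^{m\lambda^2/4}$. Hence
\begin{equation}\label{eq:tail}
\int_{|\lambda|>b}\chi_\lambda(t,y)\,\dd\nu\le Q^6e^{-\Lambda/4}.
\end{equation}
For $|\lambda|\le b$ and complex $t,y$ with $|t|\le16\ell^2$ and $|y|\le4\ell$,
\begin{equation}\label{eq:bulk}
|\lambda y-\lambda^2t/2|\le4/\sqrt\Lambda+8/\Lambda\le1 .
\end{equation}
These two bounds prove (a). They also show that the posterior at $(t,y)$ gives negligible mass to $|\lambda|>b$. Since $bk\le\sqrt{\Lambda k}$ for $k\le m$, (d) follows from the maximal inequality for Gaussian random walks.

For a finite measure $\omega$ on $\R$, let $|\omega|$ be its mass and $\mathcal V(\omega)=\min_x\int(\lambda-x)^2\dd\omega$. Let $\omega_i$ be the restriction of $\chi_\lambda(t,y)\nu$ to $\Hyp_i$. With $Z$ standard normal, \eqref{eq:doob} gives
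\begin{align}
qD_i&=C_{1-i}|\omega_{1-i}|+C_{2+i}\mathcal V(\omega_i),\nonumber\\
q\gamma_i&=qD_i-G(q_{t+1}D_{i,m+t+1})
=C_{2+i}\bigl(\mathcal V(\omega_i)-\E\mathcal V(\chi_\lambda(1,Z)\,\omega_i)\bigr).\label{eq:gain}
\end{align}
The support of $\nu$ in $\lambda$ has diameter at most $2L$, and $\E\chi_\lambda(1,Z)=1$. By \eqref{eq:tail}, restricting $\nu$ to $|\lambda|\le b$ therefore changes $q$, $qD_i$ and $q\gamma_i$ negligibly. We use the restricted measure from now on. If $\omega_i$ is then zero, its terms vanish.

To prove (b), write $\mathcal V(\omega_i)=M_2-M_1^2/M_0$ with $M_j=\int\lambda^j\dd\omega_i$. On the polydisc in \eqref{eq:bulk}, we have $|\chi_\lambda|\le e$ and $\operatorname{Re}\chi_\lambda\ge e^{-1}\cos1$. So $q$ and $qD_i$ are holomorphic there and bounded by $O(Q)$. Their Taylor polynomials of degree $\Lambda$ in each variable approximate them on $\Bx(2\ell)$ within $O(Q2^{-\Lambda})$.

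In the convolution in \eqref{eq:gain}, the function being averaged is $O(Qe^{|z|})$ at the increment $z$. Increments with $|z|>\sqrt\Lambda$ thus contribute negligibly. For the others, $(t+1,y+z)\in\Bx(2\ell)$. Inserting the Taylor polynomial and integrating over $|z|\le\sqrt\Lambda$ gives a polynomial in $(t,y)$ of no larger degree. This proves (b).

To prove (c), let $\lambda$ have the law $\omega_i/|\omega_i|$, with mean $\bar\lambda$ and variance $v\le1$, and let $X=\lambda+Z$. The bracket in \eqref{eq:gain} equals $|\omega_i|\Var(\E[\lambda\mid X])$. The covariance of $\E[\lambda\mid X]$ and $X$ is $v$, so this variance is at least $v^2/(1+v)$. On the other hand, the mean value theorem gives
\[
\bigl|\E[\lambda\mid X=z]-\bar\lambda\bigr|
=\frac{\bigl|\E[(\lambda-\bar\lambda)(\chi_\lambda(1,z)-\chi_{\bar\lambda}(1,z))]\bigr|}{\E\chi_\lambda(1,z)}
\le2ve^{3|z|},
\]
so the variance is $O(v^2)$. Thus $q\gamma_i$ lies between two absolute multiples of $C_{2+i}\mathcal V(\omega_i)^2/|\omega_i|$. By \eqref{eq:bulk}, each of $\mathcal V(\omega_i)$ and $|\omega_i|$ varies by a factor of at most $e^2$ over $\Bx(\ell)$. This proves (c).\qed

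\section{Proof of Theorem \ref{th:majorant}}\label{app:majorant}

We first work in one chart. Let $r_0$ be the largest power of two not exceeding $\sqrt m/\Lambda^5$. The \emph{core} of the chart is $[-r_0^2,r_0^2)\times[-r_0,r_0)$.

\medskip\noindent\emph{Partition of the core.}
A \emph{cell} of side $r\in\{1,2,4,\dots,r_0\}$ is a set $[t_1,t_1+r^2)\times I$, where $t_1\in r^2\mathbb Z$ and $I=[jr,(j+1)r)$ with $j\in\mathbb Z$. Cells with $m+t_1\ge N$ are ignored. The \emph{enlargement} of a cell is $[t_1,t_1+2r^2]\times I^*$, where $I^*$ extends $I$ by $3\sqrt\Lambda\,r$ on each side.

Let $\Delta$ be the polynomial that approximates $q(D_0-D_1)$. A cell is \emph{plain} if $\Delta$ does not take both signs on its enlargement and $m+t_1+\Lambda^3r^2\le N$.

At most $\Lambda^{O(1)}(r_0/r)^2$ cells of side $r$ in the core are not plain. The horizon condition excludes $O(\Lambda^3r_0/r)$ cells. For the sign condition we may assume $\Delta\ne0$. The zero set of $\Delta$ has $O(\Lambda^2)$ connected components by Harnack's theorem. It contains $O(\Lambda)$ grid lines and meets every other grid line in $O(\Lambda)$ points. The union of the enlargements is crossed by $O(\sqrt\Lambda\,(r_0/r)^2)$ grid lines. Hence the zero set meets $\Lambda^{O(1)}(r_0/r)^2$ cells there, and each of these meets $O(\sqrt\Lambda)$ enlargements. This proves the count.

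Start with the four cells of side $r_0$. Split each cell that is not plain and has side $r>1$ into eight cells of side $r/2$, and repeat. The final partition consists of plain cells and cells of side $1$. There are at most $\Lambda$ scales, so
\begin{equation}\label{eq:whitney}
\sum_{\text{cells}}r^2\le\Lambda^{O(1)}r_0^2\le\Lambda^{O(1)}m .
\end{equation}
For each cell we now define functions $h_t$, vanishing outside it, that satisfy (i) and (ii) on the cell and have total variation at most $\Lambda^{O(1)}r^2$ when summed over $t$. If $R=0$ on the cell, take $h=0$. Otherwise the cell contains a point $z$ with $u(z)=0$.

\medskip\noindent\emph{Cells of side $1$.}
If $m+t_1>N-\Lambda^3$, take $h=0$. Otherwise take $h=1$ on the cell. Its variation is $2$. Property (i) follows from $R\le1$, and (ii) from Lemma~\ref{lem:growth}.

\medskip\noindent\emph{Plain cells of side $r>1$.}
Since $\Delta$ has one sign, there is an index $i$ such that $u_i-u$ is negligible on the enlargement. In particular, $u_i(z)\le1$. Lemma~\ref{lem:growth}, with radius $4\sqrt\Lambda\,r$, gives $\gamma_i=O(1)$ and $u_i=O(\Lambda^2r^2)$ on the enlargement.

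Count time from $t_1$ and put $T=r^2$. Let $f_t$ be the polynomial approximation of $q(1-\gamma_i)$ on $I^*$, and zero outside $I^*$. It is $O(1)$ and has $O(\Lambda)$ monotone pieces, so $\TV(f_t)=O(\Lambda)$. Let $v_{2T}$ equal $qu_i\mathbf 1_{I^*}$ at time $2T$. Then $\|v_{2T}\|_1\le\Lambda^{O(1)}r^3$, and Lemma~\ref{lem:bv} yields
\begin{equation}\label{eq:cell}
\sum_{t<T}\TV(w_t)\le\Lambda^{O(1)}r^2 .
\end{equation}

We claim that $w_t-qR$ is negligible on the cell. On the enlargement, $\min\{u_i,R\}$ is negligible because $uR=0$. By \eqref{eq:rec} and \eqref{eq:doob}, $qu_i$ and $qR$ therefore differ negligibly on $I^*$ from the positive and the negative part of $G\bigl((qu_i)_{t+1}\bigr)-f_t$. Put $\eta_t=|v_t-(qu_i)_t|$. On $I^*$ we have $\eta_{2T}=0$ and, for $t<2T$,
\[
\max\bigl\{\eta_t,\ |w_t-(qR)_t|\bigr\}\le G\eta_{t+1}+\text{a negligible term}.
\]
Moreover, $\eta_t\le Q^{O(1)}(1+q_t)$ on the whole line.

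Start a standard Gaussian random walk from a point $(t,y)$ of the cell. Iterate the inequality until the walk leaves $I^*$ or time $2T$ is reached. If $\mathcal E$ is the event that it leaves $I^*$ by time $2T$, then $|w_t-qR|$ at $(t,y)$ is at most a negligible term plus
\[
Q^{O(1)}\,\E\bigl[(1+q\text{ at the exit point});\ \mathcal E\bigr].
\]
The probability of $\mathcal E$ is negligible. By \eqref{eq:doob}, the contribution of $q$ equals $q_t(y)$ times the exit probability of the actual process. This is negligible by Lemma~\ref{lem:chart}(d), and the claim follows.

In particular, $|w_t-qR|\le\varepsilon$ on the cell, where $\varepsilon=1/(6N)$. Set $h_t=3(w_t-\varepsilon)^+\mathbf 1_I$. Then $R\le3qR\le h_t+1/N$, which is (i). If $h_t>0$, then $R>0$ and so $u=0$, which gives (ii). Since $w_t\ge0$ has bounded support, $\TV(h_t)\le3\TV(w_t)$, and \eqref{eq:cell} applies. On the closure of $I$, the function $f_t-Gv_{t+1}$ is real analytic. Hence $h_t$, and any finite sum of such functions, has finitely many monotone pieces.

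\medskip\noindent\emph{Covering by charts.}
For each $k$, cut the set $\{2^k\le n<2^{k+1},\ |s/n|\le2L\}$ into rectangles with sides at most $2^k/\Lambda^{11}$ in $n$ and $2^{-k/2}/\Lambda^6$ in $s/n$. This takes $\Lambda^{O(1)}L2^{k/2}$ rectangles. In each rectangle that contains a typical point with $\Lambda^{20}\le n<N$, base a chart at one such point. Since $y=n(s/n-\theta_0)$, the rectangle lies in the core of this chart.

Let $h_n$ be the sum of the functions constructed for all cells of all charts. Properties (i) and (ii) are inherited. By \eqref{eq:whitney},
\[
\sum_{n<N}\TV(h_n)\le\Lambda^{O(1)}\sum_{2^k\le N}L2^{k/2}\,2^k\le\Lambda^{O(1)}LN^{3/2}.
\]
This is (iii).\qed

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

In this appendix $\Lambda=\lceil\log N\rceil^2$, and negligible means at most $N^{O(1)}e^{-c\Lambda}$. Put
\[
m=N/\Lambda,\qquad \mu=m^{-1/2},\qquad b=2\Lambda\mu,\qquad k=\lfloor L/(2b)\rfloor,\qquad n_0=\lceil m/\Lambda\rceil .
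\]
Choose a center $\theta_j$ uniformly from the $2k$ points $\pm b,\pm3b,\dots,\pm(2k-1)b$. Let $\Theta=\theta_j\pm\mu$ with an independent fair sign, and let $\Hyp_1$ hold exactly when $\theta_j>0$. All four costs equal $2m^2$. Outside an event of negligible probability,
\begin{equation}\label{eq:window}
|S_n/n-\theta_j|<b\qquad\text{for all }n_0\le n\le N .
\end{equation}

\medskip\noindent\emph{The cost when the pair is known.}
Interpolate $S_n$ by independent Brownian bridges. Given $j$, the process $Z_t=\mu(S_{mt}-\theta_jmt)$ is a Brownian motion with drift $\pm1$, both signs being equally likely. In its own filtration, it has the generator $\frac12\partial_z^2+\tanh z\,\partial_z$. Hence $\tanh Z_t$ and $Z_t\tanh Z_t-t$ are martingales. The posterior variance of $\Theta$ is $\mu^2\sech^2Z_t$. Since $\mu\le1$, every decision and estimate has conditional loss at least $2m\sech^2Z_t$. By optional stopping, every policy satisfies
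\begin{equation}\label{eq:F}
J\ge\frac m{2k}\sum_j\E_j\bigl[F(Z_{\tau/m})\bigr],\qquad F(z)=z\tanh z+2\sech^2z ,
\end{equation}
where $\E_j$ is the expectation given $j$. The function $F$ is even, and
\begin{equation}\label{eq:Fprime}
\frac{\dd F}{\dd\tanh z}=\tanh z\,\bigl(\cosh^2z+z\coth z-4\bigr).
\end{equation}
On $z>0$, the bracket increases from $-2$ to infinity with positive derivative. Let $z_*$ be its zero and $F_*=F(z_*)$. Then $F$ decreases on $[0,z_*]$, increases on $[z_*,\infty)$, and $F''(z_*)>0$.

\medskip\noindent\emph{The optimal cost.}
Consider the following randomized policy. At time $n_0$, it identifies $j$ as the center nearest to the sample mean. Let $\zeta$ be the first time at which $|Z_t|=z_*$. The policy stops at $\lceil m\zeta\rceil$, clipped to $[n_0,N]$. It decides according to the sign of $\theta_j$. It reports $\theta_j+\mu\tanh Z_\zeta$, or $\theta_j$ if $m\zeta>N$.

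A wrong identification, $\zeta<2/\Lambda$ and $\zeta>\Lambda$ all have negligible probability, and all costs are bounded by $N^{O(1)}$. Since $\E_j[\zeta]=z_*\tanh z_*$, we obtain
\begin{equation}\label{eq:opt}
J^\star\le mF_*+2 .
\end{equation}

\medskip\noindent\emph{The times available to one pair.}
Fix a rule of size at most $M$. Let $M_j$ be the number of times $n$ at which $A_n$ has a boundary point in the window $(n(\theta_j-b),n(\theta_j+b))$. The windows are disjoint, so $\sum_jM_j\le2M$. At any other time, the window is contained in $A_n$ or disjoint from it.

Let $\mathcal T_j$ consist of these $M_j$ times, the horizon $N$, and the first $n\ge n_0$, if any, at which the window is contained in $A_n$. This set is deterministic and has at most $M_j+2$ elements. On the event \eqref{eq:window}, either $\tau<n_0$ or $\tau\in\mathcal T_j$.

\medskip\noindent\emph{The loss for one pair.}
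Put $x_j=\E_j[F(Z_{\tau/m})]-F_*$. We show that
\begin{equation}\label{eq:pair}
x_j\ge\frac{c}{M_j+2}.
\end{equation}
For $0<\varepsilon\le z_*/2$, let $\zeta_\pm$ be the first time at which $|Z_t|=z_*\pm\varepsilon$. We have $F(z)-F_*\ge c\varepsilon^2$ whenever $\bigl||z|-z_*\bigr|\ge\varepsilon$. Markov's inequality gives $P_j(\tau/m<\zeta_-)\le x_j/(c\varepsilon^2)$.

By \eqref{eq:Fprime}, $(F(z)-F_*)\mathbf 1_{\{|z|\ge z_*\}}$ is a convex function of $\tanh z$. Along $Z$ it is therefore a non-negative submartingale. Doob's inequality, applied up to time $\tau/m$, gives $P_j(\tau/m\ge\zeta_+)\le x_j/(c\varepsilon^2)$. Hence
\begin{equation}\label{eq:between}
P_j(\zeta_-\le\tau/m<\zeta_+)\ge1-\frac{2x_j}{c\varepsilon^2}.
\end{equation}

Let $B=576$ and $\varepsilon\le1/B$. During a time $B\varepsilon^2$, the drift moves $Z$ by at most $\varepsilon$. The strong Markov property and the reflection principle thus give
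\[
P_j(\zeta_+-\zeta_->B\varepsilon^2)\le3/\sqrt B=1/8 .
\]
The density of $\zeta_-$ is at most the sum of the first-passage densities to the levels $\pm(z_*-\varepsilon)$. It is therefore bounded by an absolute constant $B'$.

Suppose that \eqref{eq:window} and the event in \eqref{eq:between} hold, and that $\zeta_+-\zeta_-\le B\varepsilon^2$. Then either $\zeta_-\le2/\Lambda$, or $\zeta_-\in[n/m-B\varepsilon^2,n/m]$ for some $n\in\mathcal T_j$. For large $N$, the left side of \eqref{eq:between} is consequently at most
\[
\tfrac14+BB'\varepsilon^2(M_j+2).
\]
Choose $\varepsilon^2$ as a small absolute multiple of $1/(M_j+2)$, so that this is at most $1/2$. Then \eqref{eq:between} gives \eqref{eq:pair}.

\medskip\noindent\emph{Summation.}
By \eqref{eq:F}, \eqref{eq:opt}, \eqref{eq:pair} and Jensen's inequality,
\[
\Ex(A)\ge\frac m{2k}\sum_j\frac c{M_j+2}-2\ge\frac{cm}{M/k+2}-2\ge\frac c3\min\Bigl\{m,\frac{mk}M\Bigr\}-2 .
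\]
For large $N$ we have $k\ge L\sqrt m/(8\Lambda)$, and so $mk\ge LN^{3/2}/(8\Lambda^{5/2})$. Since $\Lambda^{5/2}=\lceil\log N\rceil^5$, the theorem follows.\qed

\end{document}
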